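# The Cost of Majorization in Halpern-Accelerated ADMM: Exact Residual Bounds and Sharp Separation of Oracle Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subproblem solves must be lost when the smooth terms in a Halpern-accelerated alternating direction method of multipliers (ADMM) are majorized. Without majorization, $k$ sweeps give a Karush–Kuhn–Tucker (KKT) residual of $R/k$, where $R$ is the initial distance in the preconditioner seminorm. The majorized method of Zhang, Liu, and Zhang loses a factor of at least $2/(2-\beta)$, where $\beta\le1$ is a cocoercivity constant. We show that this loss is avoidable. For $\beta\le1/2$, which covers all positive semidefinite proximal terms, a method with two gradient evaluations per sweep attains $R/k$ for every $k$. In the operator model this bound is exactly minimax, and the threshold $1/2$ is sharp. For any number of forward operators with arbitrary constants $\beta_i$, a second method reaches $R/T$ with $(1+o(1))T$ sweeps and $(2\beta_i+o(1))T$ evaluations of the $i$th operator. Each count matches the lower bound for that oracle alone, and a convex gradient needs only $o(T)$ evaluations. For an average of $m$ cocoercive operators and relative accuracy $1/\kappa$, the same construction lowers the deterministic complexity from $O(m\kappa)$ to $O(\kappa+m\kappa^{2/3}\log\kappa)$.

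**Keywords.** majorized ADMM, Halpern iteration, degenerate preconditioning, cocoercive operator, oracle complexity, KKT residual

**Mathematics Subject Classification (2020).** 90C25, 90C60, 65K05, 47H05

## 1 Introduction

We study the cost of majorization in accelerated methods for the two-block convex problem
$$
\min_{y\in\mathbb Y,\ z\in\mathbb Z}\ p(y)+f(y)+q(z)+g(z)\quad\text{s.t.}\quad Ay+Bz=c. \tag{1.1}
$$
All spaces are Euclidean, $A$ and $B$ are linear maps into $\mathbb X$, and $p,q$ are closed, proper, and convex. The functions $f,g$ are convex and differentiable. They admit global quadratic majorants with Hessians $\widehat\Sigma_f,\widehat\Sigma_g\succeq0$.

Halpern's iteration [2] has a sharp $O(1/k)$ residual bound, due to Lieder [3] and, in proximal point form, to Kim [4]. Park and Ryu [5] proved that no deterministic method improves its constant. Using degenerate preconditioning [6], Sun et al. [7] carried the iteration over to semiproximal ADMM. With the full reflection $\rho=2$, the residual after $k$ sweeps is at most $R/k$. Chen et al. [8] showed that this scheme is exactly minimax for linear programs, among linear-span methods built on linearized ADMM.

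These results require exact subproblem solves. Majorized ADMM [9] replaces $f$ and $g$ by their majorants, which is often much cheaper. Zhang, Liu, and Zhang [1] identified it with a degenerate forward–backward map. For a cocoercivity constant $\beta\le1$ and a relaxation $\rho\le2-\beta$, they obtained the KKT bound
$$
\frac{2(1+2\beta)}{\rho}\cdot\frac{\|\mathcal M\|^{1/2}R}{k}, \tag{1.2}
$$
where $\mathcal M$ is the preconditioner. Earlier Halpern methods for cocoercive inclusions also anchor a forward–backward map [10, 11]. For quadratic objectives, Lu, Peng, and Yang [12] keep the full reflection by means of an auxiliary variable.

Remark 4.3 of [1] attributes the restriction on $\rho$ to the perturbation caused by majorization. Yet in the unanchored comparison of [1, Section 5.2], majorized and exact solves give practically identical residuals. This raises a question: *must a forward term cost any additional subproblem solves, and how often must it be evaluated?*

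We answer it in three parts. First, for $\beta\le1/2$ we restore the full reflection and obtain exactly $R/k$ at every iteration (Theorem 3.1). At $\beta=1/2$, this replaces the constant $8/3$ in (1.2) by $1$. Neither the constant nor the threshold can be improved in the operator model. Second, for any number of forward operators with arbitrary constants, one method attains all the individual oracle lower bounds at once, including their leading constants (Theorem 4.5). Finally, we derive two consequences. Majorized ADMM asymptotically matches the bound for exact solves even in the *unmajorized* metric (Corollary 5.1). Deterministic incremental methods gain a polynomial factor on cocoercive finite sums (Corollary 5.2).

Several ingredients have precedents. The potential function is the usual one for anchoring [3, 10]. Algorithm 3.1 contains a correction of Tseng's type [13]. It resembles the fast extragradient methods [14, 15], which allow Lipschitz forward operators but do not reflect. Counting oracles separately is the idea of Lan's gradient sliding [16], which concerns function values and orders of magnitude. Sequential forward steps with auxiliary variables appear in [17], and the aggregated linearizations in Lemma 4.1 come from bundle methods [18].

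Section 2 sets up the model and its lower bounds. Section 3 proves the exact bound, and Section 4 separates the oracle counts. Section 5 gives the two consequences, and Section 6 concludes.

**Notations.** We write $\mathcal M^\dagger$ for the Moore–Penrose inverse and $\|w\|_{\mathcal M}^2=\langle w,\mathcal Mw\rangle$. We set $\|r\|_{\mathcal M^\dagger}=\infty$ for $r\notin\operatorname{Im}(\mathcal M)$, so that $\|r\|\le\|\mathcal M\|^{1/2}\|r\|_{\mathcal M^\dagger}$. A map $\mathsf C$ is $\gamma$-cocoercive if $\langle\mathsf Cy-\mathsf Cy',y-y'\rangle\ge\gamma\|\mathsf Cy-\mathsf Cy'\|^2$ for all $y,y'$.

## 2 An Operator Model for the Majorized ADMM

Let $w=(y,z,x)\in\mathbb H:=\mathbb Y\times\mathbb Z\times\mathbb X$. Given a penalty $\sigma>0$ and proximal operators $\mathcal S,\mathcal T$, put $\mathcal P_f=\mathcal S+\widehat\Sigma_f$ and $\mathcal P_g=\mathcal T+\widehat\Sigma_g$. The KKT operator of (1.1) is $\mathcal R=\mathcal R_{ns}+\mathcal F$. Its two parts and the preconditioner are
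$$
\mathcal R_{ns}(w)=\begin{pmatrix}\partial p(y)+A^*x\\ \partial q(z)+B^*x\\ c-Ay-Bz\end{pmatrix},\quad
\mathcal F(w)=\begin{pmatrix}\nabla f(y)\\ \nabla g(z)\\0\end{pmatrix},\quad
\mathcal M=\begin{pmatrix}\mathcal P_f+\sigma A^*A&0&A^*\\0&\mathcal P_g&0\\A&0&\sigma^{-1}I\end{pmatrix}.
$$
Suppose that $\mathcal P_f,\mathcal P_g\succeq0$, $\mathcal P_f+\sigma A^*A\succ0$, and $\mathcal P_g+\sigma B^*B\succ0$. Then $\mathcal M\succeq0$, and $\mathcal J:=(\mathcal M+\mathcal R_{ns})^{-1}$ is single-valued with full domain [1, Propositions 2.2 and 2.3]. For $\phi=(\phi_y,\phi_z,0)$, the point $\mathcal J(\mathcal Mw-\phi)$ is the result of one majorized $z\to x\to y$ sweep from $w$, with $\phi_y,\phi_z$ in place of the gradients.

We say that $\mathcal G:\mathbb H\to\mathbb H$ *has constant* $\beta>0$ if all its differences satisfy
$$
\Delta\mathcal G\in\operatorname{Im}(\mathcal M),\qquad \langle\Delta\mathcal G,\Delta w\rangle\ge\frac1{2\beta}\|\Delta\mathcal G\|_{\mathcal M^\dagger}^2. \tag{2.1}
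$$
By [1, Proposition 3.4], the operator $\mathcal F$ above has constant $\beta$ whenever
$$
\mathcal P_f\succeq\widehat\Sigma_f/(2\beta),\qquad \mathcal P_g\succeq\widehat\Sigma_g/(2\beta). \tag{2.2}
$$
That proposition is stated for $\beta\le1$. Applying it with constant $1/2$ to $f/(2\beta)$ and $g/(2\beta)$, with the same $\mathcal P_f,\mathcal P_g$, gives every $\beta>0$.

Our analysis uses only the following properties. From now on, the letters $x,y,z,c,g,p,q$ are free for other uses, except where we refer to (1.1).

**Assumption 2.1.** $\mathcal M\succeq0$, $\mathcal R_{ns}$ is monotone, and $\mathcal J$ is single-valued with full domain. Moreover, $\mathcal F=\mathcal F_0+\dots+\mathcal F_m$, where $\mathcal F_i$ has constant $\beta_i$ and $\mathcal F_0$ is the gradient of a convex function (possibly zero). The operator $\mathcal R=\mathcal R_{ns}+\mathcal F$ has a zero $w^*$. We write $R=\|w^0-w^*\|_{\mathcal M}$, where $w^0$ is the initial point.

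A *method* is a deterministic procedure that knows $\mathcal M$, $w^0$, and the constants. It calls $\mathcal J$ (a *backward step*) and the $\mathcal F_i$ at adaptively chosen points. It returns the output $u=\mathcal J(v)$ of one of its backward steps, together with the residual
$$
r=v-\mathcal Mu+\mathcal F(u)\in\mathcal R(u).
$$
The evaluations at $u$ are counted. The method has *accuracy* $1/T$ if $\|r\|_{\mathcal M^\dagger}\le R/T$ on every instance, in every dimension.

As in [6], the degeneracy can be factored out. Put $\mathbb U=\operatorname{Im}(\mathcal M)$, $\mathcal N=(\mathcal M^\dagger)^{1/2}$, and $\pi w=\mathcal M^{1/2}(w-w^0)$. Define
$$
\begin{aligned}
\mathsf A(x)&=\{a\in\mathbb U:\ \mathcal M^{1/2}a-\mathcal F(w^0)\in\mathcal R_{ns}(u)\text{ for some }u\text{ with }\pi u=x\},\\
\mathsf B_i(\pi w)&=\mathcal N(\mathcal F_i(w)-\mathcal F_i(w^0)),\qquad \mathsf B=\mathsf B_0+\dots+\mathsf B_m.
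\end{aligned}
$$

**Proposition 2.2.** *Under Assumption 2.1, the following hold.*

1. *$\mathsf B_i$ is well defined and $1/(2\beta_i)$-cocoercive, $\mathsf B_i(0)=0$, and $\mathsf B_0=\nabla\psi$ for a convex function $\psi$.*
2. *$\mathsf A$ is maximal monotone, and $x_*=\pi w^*$ is a zero of $\mathsf A+\mathsf B$ with $\|x_*\|=R$.*
3. *For $s\in\mathbb U$, the backward step $u=\mathcal J(\mathcal Mw^0+\mathcal M^{1/2}s-\mathcal F(w^0))$ gives $\pi u=(I+\mathsf A)^{-1}s$. With $a=s-\pi u$, its residual satisfies $\|r\|_{\mathcal M^\dagger}=\|a+\mathsf B(\pi u)\|$.*

*Proof.* If $\Delta w\in\ker\mathcal M$, the range condition gives $\langle\Delta\mathcal F_i,\Delta w\rangle=0$, and (2.1) gives $\Delta\mathcal F_i=0$. Hence $\mathsf B_i$ is well defined, and its cocoercivity restates (2.1). If $\mathcal F_0=\nabla\Psi$, take $\psi(x)=\Psi(w^0+\mathcal Nx)-\langle\mathcal F_0(w^0),\mathcal Nx\rangle$.

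The operator $\mathsf A$ inherits monotonicity from $\mathcal R_{ns}$. The step in item 3 satisfies $\mathcal M^{1/2}a-\mathcal F(w^0)\in\mathcal R_{ns}(u)$. Thus $a\in\mathsf A(\pi u)$ and $r=\mathcal M^{1/2}(a+\mathsf B(\pi u))$. In particular, $I+\mathsf A$ is onto, so $\mathsf A$ is maximal. Finally, $-\mathcal F(w^*)\in\mathcal R_{ns}(w^*)$ gives $-\mathsf Bx_*\in\mathsf Ax_*$. ∎

The next proposition gives the cost of each oracle when it is alone. Its proof is the construction of Park and Ryu [5], adapted to our output convention.

**Proposition 2.3.** *In the worst case, a method of accuracy $1/T$ makes at least $T$ backward steps. For each $1\le i\le m$, it also makes at least $2\beta_iT$ evaluations of $\mathcal F_i$ in the worst case.*

*Proof.* Take $\mathbb H=\mathbb R^{2N}$, $\mathcal M=I$, and $w^0=0$. For orthonormal $e_1,\dots,e_N$ and $e_{N+1}:=-e_1$, let
$$
\mathsf C(y)=\frac12\sum_{j=1}^N\langle y,e_j\rangle(e_j-e_{j+1})-\frac{e_1}{\sqrt N}.
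$$
Since $I-2\mathsf C$ is an isometry, $\mathsf C$ is $1$-cocoercive. It vanishes at the unit vector $w^*=N^{-1/2}\sum_je_j$.

Against at most $N$ adaptive queries $y_1,y_2,\dots$, choose $e_k$ after seeing $y_k$, orthogonal to all queries so far and to all earlier $e_j$. Any remaining $e_j$ are chosen orthogonal to all queries. This is consistent because $\mathsf C(y_k)$ then depends only on $e_1,\dots,e_k$. Since $y_k\perp e_N$, we have $\langle\mathsf C(y_k),w^*\rangle=-1/N$. Hence $\|\mathsf C(y_k)\|\ge1/N$ for every $k$.

For the first claim, take $\mathcal F=0$ and let $\mathcal R_{ns}$ be the maximal monotone operator with resolvent $I-\mathsf C$. Then $r=\mathsf C(y_k)$ for some $k$, so $N\ge T$. For the second, take $\mathcal F_i=2\beta_i\mathsf C$ and set all other operators to zero. Then $r=2\beta_i\mathsf C(y_k)$ for some $k$, so $N\ge2\beta_iT$. ∎

Both upper bounds use the following identity, which holds for $0\le t<t'$ by expansion:
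$$
\frac{tt'}{t'-t}\langle x'-x,g'-g\rangle=\frac{\langle t'x'-tx,\ t'g'-tg\rangle}{t'-t}-t'\langle x',g'\rangle+t\langle x,g\rangle. \tag{2.3}
$$

## 3 Exact Acceleration of the Majorized ADMM

In this section $\mathcal F$ is a single operator with constant $\beta$. We modify Algorithm 4.1 of [1] by moving the gradient point slightly away from the anchor, extrapolating the gradient, and correcting the reflection.

> **Algorithm 3.1 (Fully reflected majorized ADMM).** Set $u^0=w^0$. For $k=0,1,\dots$:
>
> **Step 1 (Gradient prediction).**
> $$v^k=w^k+\frac{w^k-w^0}{2k+1},\qquad \phi^k=\mathcal F(v^k)+\frac{k}{k+1}\bigl(\mathcal F(v^k)-\mathcal F(u^k)\bigr).$$
> **Step 2 (ADMM sweep).** $\ u^{k+1}=\mathcal J(\mathcal Mw^k-\phi^k)$.
>
> **Step 3 (Corrected reflection).** $\ \widehat w^{k+1}=2u^{k+1}-w^k-\mathcal M^\dagger\bigl(\mathcal F(u^{k+1})-\phi^k\bigr)$.
>
> **Step 4 (Anchoring).** $\ w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}\widehat w^{k+1}$.

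The residual at $u^{k+1}$ is $r^{k+1}=\mathcal M(w^k-u^{k+1})+\mathcal F(u^{k+1})-\phi^k$. Thus the second gradient evaluation is the one that a KKT stopping test needs anyway.

In Step 3, $\mathcal M^\dagger e$ may be replaced by any solution $d$ of $\mathcal Md=e$. For (1.1) and $e=(e_y,e_z,0)$, one such solution is $(\mathcal P_f^\dagger e_y,\ \mathcal P_g^\dagger e_z,\ -\sigma A\mathcal P_f^\dagger e_y)$. This costs one extra linear solve with each of $\mathcal P_f$ and $\mathcal P_g$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $\mathcal F$ has constant $\beta\le1/2$. Then Algorithm 3.1 satisfies, for every $k\ge1$,*
$$
\|r^k\|_{\mathcal M^\dagger}\le\frac Rk,\qquad \operatorname{dist}(0,\mathcal R(u^k))\le\frac{\|\mathcal M\|^{1/2}R}{k}.
$$
*For (1.1), the condition on $\beta$ holds whenever $\mathcal S,\mathcal T\succeq0$.*

*Proof.* Write $u_k,v_k,w_k$ for the images of the iterates under $\pi$, and put $\phi_k=\mathsf Bv_k+\frac k{k+1}(\mathsf Bv_k-\mathsf Bu_k)$. By Proposition 2.2,
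$$
a_{k+1}:=w_k-\phi_k-u_{k+1}\in\mathsf Au_{k+1}.
$$
Let $g_k=a_k+\mathsf Bu_k$, so that $\|g_k\|=\|r^k\|_{\mathcal M^\dagger}$ for $k\ge1$. The vector $a_0$ is arbitrary, since it will carry weight zero. Step 3 gives $\pi\widehat w^{k+1}=u_{k+1}-g_{k+1}$. Hence $(k+1)w_k=k(u_k-g_k)$ for all $k\ge0$.

Fix $k\ge0$ and define
$$
\begin{gathered}
s_1=v_k-u_k,\quad s_2=u_{k+1}-v_k,\quad \delta_1=\mathsf Bv_k-\mathsf Bu_k,\quad\delta_2=\mathsf Bu_{k+1}-\mathsf Bv_k,\\
E=(k+1)\delta_2-k\delta_1,\qquad D=(k+1)g_{k+1}-kg_k.
\end{gathered}
$$
Since $E=(k+1)(\mathsf Bu_{k+1}-\phi_k)$, the iteration reads
$$
(k+1)(u_{k+1}+g_{k+1})=k(u_k-g_k)+E,\qquad(2k+1)v_k=2k(u_k-g_k). \tag{3.1}
$$
These two relations give
$$
(k+1)s_2-ks_1=(k+1)u_{k+1}-ku_k+2kg_k=E-D. \tag{3.2}
$$

Let $V_k=k^2\|g_k\|^2+k\langle g_k,u_k\rangle$. By (2.3) and (3.1),
$$
V_k-V_{k+1}=k(k+1)\langle u_{k+1}-u_k,g_{k+1}-g_k\rangle-\langle E,D\rangle.
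$$
Using the monotonicity of $\mathsf A$ and eliminating $D$ by (3.2), we obtain
$$
\begin{aligned}
V_k-V_{k+1}&\ge k(k+1)\langle s_1+s_2,\delta_1+\delta_2\rangle+\langle E,(k+1)s_2-ks_1\rangle-\|E\|^2\\
&=(2k+1)\bigl(k\langle s_1,\delta_1\rangle+(k+1)\langle s_2,\delta_2\rangle\bigr)-\|E\|^2\\
&\ge(2k+1)\bigl(k\|\delta_1\|^2+(k+1)\|\delta_2\|^2\bigr)-\|E\|^2\\
&=k(k+1)\|\delta_1+\delta_2\|^2\ \ge\ 0.
\end{aligned}
$$
The second inequality holds because $\mathsf B$ is $1$-cocoercive. Therefore $V_k\le V_0=0$. Since $\langle g_k,u_k-x_*\rangle\ge0$, it follows that
$$
k\|g_k\|^2\le-\langle g_k,u_k\rangle\le-\langle g_k,x_*\rangle\le R\|g_k\|.
$$
The last assertion follows from (2.2). ∎

By Proposition 2.3, no method with $k$ backward steps has a better guarantee, however many forward evaluations it makes. The range of $\beta$ is also the largest in which the bound can hold for every $k$.

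**Proposition 3.2.** *If $\beta>1/2$, no method with one backward step has accuracy $1$ for all forward operators with constant $\beta$.*

*Proof.* Take $\mathbb H=\mathbb C\cong\mathbb R^2$, $\mathcal M=I$, $w^0=0$, and $\mathcal F(w)=bw$, where $b\ne0$ and $\operatorname{Re}b=|b|^2/(2\beta)$. The input $v$ of the backward step does not depend on $\mathcal R_{ns}$. If $\mathcal R_{ns}$ is the normal cone of $\{0\}$, then $R=0$ and $r=v$. Accuracy $1$ therefore forces $v=0$.

Now let $u$ be a point of largest modulus in the closed disc with diameter $[b,1]$. The pairs $(u,-u)$ and $(1,-b)$ are monotonically related, so they lie in the graph of some maximal monotone $\mathcal R_{ns}$. For this operator, $w^*=1$, $\mathcal J(0)=u$, and $r=(b-1)u$. Since $|1\pm b|^2=1+(1\pm1/\beta)|b|^2$,
$$
|r|=|1-b|\,\frac{|1+b|+|1-b|}2=1+\Bigl(1-\frac1{2\beta}\Bigr)|b|^2+O(|b|^4).
$$
This exceeds $R=1$ for small $|b|$. ∎

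**Remark 3.3.** The factor $1+2\beta$ in (1.2) can be removed without changing the algorithm of [1], because $I-\mathsf B$ is nonexpansive for $\beta\le1$. The factor $2/\rho\ge2/(2-\beta)$ cannot. Take $\mathbb H=\mathbb C$, $\mathcal M=I$, $\mathcal F=0$, and $\mathcal R_{ns}(w)=\mathrm i\omega w$. The residual of that algorithm after $k$ sweeps is $|1-\lambda^k|R/(\rho k)$, where $\lambda=1-\rho\,\mathrm i\omega/(1+\mathrm i\omega)$. With $\rho k\omega$ fixed so that $e^{-\mathrm i\rho k\omega}=-1$, we get $\lambda^k\to-1$.

## 4 Sharp Separation of the Oracle Counts

We now allow arbitrary $m$ and $\beta_i$, and work in $\mathbb U$. Each operator is cut into equal pieces, and one round calls all pieces in sequence. Such a round satisfies an inequality like that of a resolvent with a large step $h$, but the pieces see different points. A slowly updated memory removes this disagreement without shortening the step.

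### 4.1 Channels

Fix $h\ge1$ and $0<\nu\le1/3$. A *channel* turns inputs $y_0,y_1,\dots$ into outputs $c_0,c_1,\dots$. We use two kinds.

A *static channel* is $c_k=\mathsf C(y_k)$, where $\mathsf C$ is $(h+\nu)$-cocoercive. Its *equilibria* are the pairs $(y_*,\mathsf C(y_*))$.

For a *gradient channel*, let $\psi$ be convex with $\nabla\psi(0)=0$, and let $\nabla\psi$ be $1/(6\nu)$-Lipschitz. Put $\zeta=h-2\nu$, $\theta=6\nu/(h+4\nu)\in(0,1)$, and $c_{-1}=0$. The channel is
$$
v_k=y_k-\zeta c_{k-1},\qquad z_k=\nabla\psi(v_k)-c_{k-1},\qquad c_k=c_{k-1}+\theta z_k. \tag{4.1}
$$
Its equilibria are the pairs with $c_*=\nabla\psi(y_*-\zeta c_*)$.

Up to a decaying storage term, a gradient channel behaves like a static one, however large $h$ is.

**Lemma 4.1.** *For a gradient channel there are numbers $P_k\ge3\nu\theta^2\|z_k\|^2$, with $P_0=0$ if $y_0=0$, such that for every $k\ge0$ and every equilibrium,*
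$$
\langle y_{k+1}-y_k,c_{k+1}-c_k\rangle\ge(h+\nu)\|c_{k+1}-c_k\|^2+P_{k+1}-(1-\theta)P_k, \tag{4.2}
$$
$$
\langle y_k-y_*,c_k-c_*\rangle\ge(h+\nu/2)\|c_k-c_*\|^2-7\theta^{-2}P_k. \tag{4.3}
$$
*A static channel satisfies both inequalities with $P_k=0$.*

*Proof.* The static case is immediate. If $\ell\le\psi$ is affine with slope $c$, one gradient step on the nonnegative function $\psi-\ell$ shows that
$$
\psi(v)-\ell(v)\ge3\nu\|\nabla\psi(v)-c\|^2. \tag{4.4}
$$
Set $\ell_{-1}\equiv\psi(0)$ and
$$
\ell_k=(1-\theta)\ell_{k-1}+\theta\bigl(\psi(v_k)+\langle\nabla\psi(v_k),\cdot-v_k\rangle\bigr).
$$
Then $\ell_k\le\psi$, and $\ell_k$ has slope $c_k$. Let $E_k=\psi(v_k)-\ell_{k-1}(v_k)$. We have $E_k\ge3\nu\|z_k\|^2$ and $\psi(v_k)-\ell_k(v_k)=(1-\theta)E_k$. Define
$$
P_k=\theta\bigl(E_k-3\nu(1-\theta)\|z_k\|^2\bigr)\ge\theta^2E_k.
$$
If $y_0=0$, then $z_0=0$ and $E_0=P_0=0$.

Apply (4.4) at $v_k$ to the tangent of $\psi$ at $v_{k+1}$. Since $\nabla\psi(v_{k+1})-\nabla\psi(v_k)=z_{k+1}-(1-\theta)z_k$, this gives
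$$
\begin{aligned}
E_{k+1}-(1-\theta)E_k&=\psi(v_{k+1})-\psi(v_k)-\langle c_k,v_{k+1}-v_k\rangle\\
&\le\langle z_{k+1},v_{k+1}-v_k\rangle-3\nu\|z_{k+1}-(1-\theta)z_k\|^2.
\end{aligned}
$$
Because $\zeta\theta=6\nu(1-\theta)$, we have $y_{k+1}-y_k=v_{k+1}-v_k+6\nu(1-\theta)z_k$. The cross terms cancel, and
$$
\langle y_{k+1}-y_k,z_{k+1}\rangle\ge E_{k+1}-(1-\theta)E_k+3\nu\|z_{k+1}\|^2+3\nu(1-\theta)^2\|z_k\|^2.
$$
Multiplied by $\theta$, the right side equals $P_{k+1}-(1-\theta)P_k+3\nu\theta(2-\theta)\|z_{k+1}\|^2$. This proves (4.2), since $c_{k+1}-c_k=\theta z_{k+1}$ and $3\nu(2-\theta)/\theta=h+\nu$.

Next, let $v_*=y_*-\zeta c_*$ and $\tilde c=c_k-c_*$. By (4.4) at $v_*$ and convexity,
$$
\langle\tilde c,v_k-v_*\rangle=\ell_k(v_k)-\ell_k(v_*)-\langle c_*,v_k-v_*\rangle\ge3\nu\|\tilde c\|^2-E_k.
$$
Since $y_k-y_*=v_k-v_*+\zeta\tilde c-\zeta\theta z_k$, it follows that
$$
\langle y_k-y_*,\tilde c\rangle\ge(h+\nu)\|\tilde c\|^2-E_k-6\nu\|z_k\|\|\tilde c\|.
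$$
Finally, $6\nu\|z_k\|\|\tilde c\|\le\frac\nu2\|\tilde c\|^2+18\nu\|z_k\|^2\le\frac\nu2\|\tilde c\|^2+6E_k$, which gives (4.3). ∎

### 4.2 Anchoring a sequence of channels

Consider $n$ channels, indexed by superscripts. All are static, except that the first may be a gradient channel. If it is not, set $P_k=0$ and $z_k=0$. Real $n\times n$ matrices act blockwise on $\mathbb U^n$. Let $\mathbf 1$ be the vector of ones, and let $\Lambda$ have ones strictly below the diagonal and zeros elsewhere.

**Assumption 4.2.** We are given a matrix $H$, with $\Gamma:=H-2h\Lambda$, and a number $\chi\ge\max\{n,h,1/\nu,\|\Gamma\|/\nu\}$ such that:

1. $\langle c,\Gamma c\rangle\ge\nu\|c\|^2$ for all $c\in\mathbb U^n$.
2. There are equilibria $(y_*^j,c_*^j)$ and a point $x_*$ with $\|x_*\|=R$ satisfying
$$\textstyle\sum_jc_*^j=0,\qquad y_*=\mathbf 1x_*-Hc_*,\qquad\|c_*\|\le\chi R.$$

Note that $\chi\ge3$ and $\theta\ge\nu/h\ge\chi^{-2}$. We write $X\lesssim Y$ if $X\le\chi^\alpha Y$ for an absolute constant $\alpha$. Such factors will affect the counts only logarithmically.

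The anchoring schedule starts slowly, runs at speed $h$ for $M$ rounds, and then slows down. For positive integers $M,K$ and all $k\in\mathbb Z$, set
$$
q=e^{1/(6\chi^2)},\qquad \tau_k=h\,q^{-\operatorname{dist}(k,[K,\,K+M-1])},\qquad t_k=\sum_{j<k}\tau_j,\qquad N=M+2K.
$$

> **Algorithm 4.1 (Anchored rounds with memory).** Set $s_0=0\in\mathbb U$ and $p_0=0\in\mathbb U^n$. For $k=0,\dots,N$:
>
> **Step 1 (Round).** For $j=1,\dots,n$, give channel $j$ the input
> $$y_k^j=s_k-2h\sum_{l<j}c_k^l-(\Gamma p_k)^j$$
> and record its output $c_k^j$. Put $g_k=\sum_jc_k^j$.
>
> **Step 2 (Memory).** $\ p_{k+1}=p_k+\frac1{2\nu\chi^2}\Gamma^\top(c_k-p_k)$.
>
> **Step 3 (Anchoring).** $\ s_{k+1}=\frac{t_k}{t_{k+1}}(s_k-2\tau_kg_k)$.

Define
$$
x_k=s_k-hg_k,\qquad W_k=\nu\chi^2\|p_{k+1}-p_k\|^2+P_k,\qquad\vartheta=1-\frac1{2\chi^2}.
$$
The next lemma shows that consecutive pairs $(x_k,g_k)$ are monotonically related up to $W_k$, and that $W_k$ controls all other errors.

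**Lemma 4.3.** *Under Assumption 4.2,*
$$
\langle x_{k+1}-x_k,g_{k+1}-g_k\rangle\ge W_{k+1}-\vartheta W_k, \tag{4.5}
$$
$$
\|y_k-\mathbf 1s_k+Hc_k\|^2+\|z_k\|^2\lesssim W_k, \tag{4.6}
$$
$$
\langle g_k,x_*-x_k\rangle\lesssim W_k,\qquad\|g_0\|^2+W_0\lesssim R^2. \tag{4.7}
$$

*Proof.* If $g=\sum_jc^j$, then $2\langle c,\Lambda c\rangle=\|g\|^2-\|c\|^2$. Hence the linear relation $y=\mathbf 1s-2h\Lambda c-\Gamma p$ implies
$$
\langle s-hg,g\rangle=\langle y,c\rangle-h\|c\|^2+\langle c,\Gamma p\rangle. \tag{4.8}
$$
Let a dot denote the value at $k+1$ minus the value at $k$. Applying (4.8) to these differences and summing (4.2) over the channels gives
$$
\langle\dot x,\dot g\rangle\ge\nu\|\dot c\|^2+\langle\dot c,\Gamma\dot p\rangle+P_{k+1}-(1-\theta)P_k.
$$
By Step 2, $\dot p^+:=p_{k+2}-p_{k+1}$ equals $\dot p+\Gamma^\top(\dot c-\dot p)/(2\nu\chi^2)$. Therefore
$$
\begin{aligned}
\langle\dot c,\Gamma\dot p\rangle&=\langle\dot p,\Gamma\dot p\rangle+\nu\chi^2\bigl(\|\dot p^+\|^2-\|\dot p\|^2\bigr)-\frac{\|\Gamma^\top(\dot c-\dot p)\|^2}{4\nu\chi^2}\\
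&\ge\frac\nu2\|\dot p\|^2-\frac\nu2\|\dot c\|^2+\nu\chi^2\bigl(\|\dot p^+\|^2-\|\dot p\|^2\bigr).
\end{aligned}
$$
Since $1-\theta\le\vartheta$, this proves (4.5).

Let $e_k=c_k-p_k$. Assumption 4.2 gives $\|\Gamma^\top e_k\|\ge\nu\|e_k\|$, so $\|e_k\|^2\lesssim W_k$ by Step 2. Also $y_k-\mathbf 1s_k+Hc_k=\Gamma e_k$ and $\|z_k\|^2\lesssim P_k$. This proves (4.6).

The equilibrium satisfies the same linear relation, with $s=x_*$ and $p=c_*$. Put $\tilde c_k=c_k-c_*$. Then (4.8) and (4.3) give
$$
\langle g_k,x_k-x_*\rangle\ge\frac\nu2\|\tilde c_k\|^2+\langle\tilde c_k,\Gamma(p_k-c_*)\rangle-7\theta^{-2}P_k. \tag{4.9}
$$
Since $p_k-c_*=\tilde c_k-e_k$, the right side is at least $-\frac12\nu\chi^2\|e_k\|^2-7\theta^{-2}P_k$. This proves the first part of (4.7).

At $k=0$ we have $p_0=0$ and $y_0^1=0$, so $P_0=0$. The left side of (4.9) is at most $R\|g_0\|\le\sqrt nR\|\tilde c_0\|$. Hence $\frac\nu2\|\tilde c_0\|\le\sqrt nR+\|\Gamma\|\|c_*\|$. Thus $\|c_0\|\lesssim R$, which gives the second part. ∎

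The slow start makes the initial error negligible. The slow finish forces the final error to be small.

**Proposition 4.4.** *Under Assumption 4.2, for every $\delta\in(0,1)$ there is $K=O(\chi^2\log(\chi/\delta))$, depending only on $\chi$ and $\delta$, such that for all $M\ge1$,*
$$
\|g_N\|\le\frac{(1+\delta)R}{Mh},\qquad\sqrt{W_N}\le\frac{\delta R}{Mh}.
$$

*Proof.* Put $V_k=t_k^2\|g_k\|^2+t_k\langle g_k,x_k\rangle$, $\omega_k=t_kt_{k+1}/\tau_k$, and $D=t_{k+1}g_{k+1}-t_kg_k$. Step 3 gives $t_{k+1}x_{k+1}-t_kx_k=-2\tau_kt_kg_k-hD$. By (2.3) and $\tau_k\le h$,
$$
\omega_k\langle x_{k+1}-x_k,g_{k+1}-g_k\rangle=V_k-V_{k+1}-\Bigl(\frac h{\tau_k}-1\Bigr)\|D\|^2\le V_k-V_{k+1}.
$$
Consecutive values of $\tau_k$ differ by a factor of at most $q$. Hence $t_{k+1}\le qt_k$ and $\vartheta\omega_k\le\vartheta q^3\omega_{k-1}\le\omega_{k-1}$. Together with (4.5), this shows that $V_k+\omega_{k-1}W_k$ is nonincreasing.

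At the start, $t_0=hq^{-K}/(q-1)$ and $\omega_{-1}=t_0/(q-1)$. Since $q-1\ge1/(6\chi^2)$, (4.7) gives
$$
V_0+\omega_{-1}W_0\le t_0^2\|g_0\|^2+\omega_{-1}W_0\lesssim q^{-K}R^2.
$$
At the end, $t_N\ge Mh\ge1$ and $\omega_{N-1}\ge q^{K-1}t_N^2/h$. Let $X=t_N\|g_N\|$, and bound $\langle g_N,x_N\rangle$ from below by (4.7). For an absolute constant $\alpha>0$, we obtain
$$
X^2-RX+(\chi^{-\alpha}q^K-\chi^\alpha)\,t_N^2W_N\le\chi^\alpha q^{-K}R^2.
$$
Take the least $K$ with $q^K\ge3\chi^{2\alpha}/\delta^2$. Then
$$
X^2-RX+2\delta^{-2}t_N^2W_N\le\delta R^2.
$$
Dropping $W_N$ gives $X\le(1+\delta)R$. Using $X^2-RX\ge-R^2/4$ gives the bound on $W_N$. ∎

### 4.3 The separation theorem

It remains to choose the channels and the matrix $H$.

**Theorem 4.5.** *Fix $\beta_0,\dots,\beta_m>0$. For every $T\ge2$, there is a method of accuracy $1/T$ under Assumption 2.1 that uses at most*

- *$T+O(T^{5/6}\log T)$ backward steps,*
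- *$2\beta_iT+O(T^{5/6}\log T)$ evaluations of $\mathcal F_i$, for each $1\le i\le m$,*
- *$O(T^{5/6})$ evaluations of the gradient $\mathcal F_0$.*

*The implied constants depend only on $\beta_0,\dots,\beta_m$. By Proposition 2.3, the leading terms $T$ and $2\beta_iT$ are all optimal.*

*Proof.* We first choose the channels. Let $L_i=2\beta_i$ for $i\ge1$, and set
$$
L_0=\max\{1,2\beta_0\},\quad \nu=\frac1{6L_0},\quad \bar L=1+\sum_{i=1}^m(L_i+1),\quad h=\bigl\lceil T^{1/6}+2(1+1/\nu+2\bar L)\bigr\rceil.
$$
Channel 1 is the gradient channel of $\mathsf B_0=\nabla\psi$. The map $\mathsf Y=I-(I+\mathsf A)^{-1}$ is $1$-cocoercive and costs one backward step. We take $h+1$ copies of $\mathsf Y/(h+1)$, with index set $\mathcal I$. For each $i\ge1$, we take $n_i=\lceil(h+1)L_i\rceil$ copies of $\mathsf B_i/n_i$. All these static maps are $(h+1)$-cocoercive. With $\mathbf 1_S$ the indicator vector of a set $S$, define
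$$
H=(h+1)\mathbf 1\mathbf 1^\top-\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal I}^\top-\zeta\,\mathbf 1_{\{1\}}\mathbf 1_{\{1\}}^\top.
$$

Second, we verify Assumption 4.2. For $c\in\mathbb U^n$, write $g=\sum_jc^j=c^1+\bar a+\bar b$. Here $\bar a$ is the sum over $\mathcal I$, and $\bar b$ is the sum over the other static channels, of which there are at most $(h+1)\bar L$. By the Cauchy–Schwarz inequality within the two groups,
$$
\begin{aligned}
\langle c,\Gamma c\rangle-\nu\|c\|^2&=\|g\|^2+\nu\|c^1\|^2+(h-\nu)\sum_{j\ge2}\|c^j\|^2-\|\bar a\|^2\\
&\ge\|g\|^2+\nu\|c^1\|^2+\frac{\|\bar b\|^2}{2\bar L}-\frac{2\|\bar a\|^2}{h+1}.
\end{aligned}
$$
This is nonnegative by the choice of $h$, because $\bar a=g-c^1-\bar b$ implies
$$
\|\bar a\|^2\le(1+1/\nu+2\bar L)\Bigl(\|g\|^2+\nu\|c^1\|^2+\frac{\|\bar b\|^2}{2\bar L}\Bigr).
$$

For the equilibrium, let $a_*=-\mathsf Bx_*\in\mathsf Ax_*$. Take $c_*^1=\mathsf B_0x_*$, $c_*^j=a_*/(h+1)$ on $\mathcal I$, and $c_*^j=\mathsf B_ix_*/n_i$ on the copies of $\mathsf B_i/n_i$. These sum to zero. The corresponding entries of $\mathbf 1x_*-Hc_*$ are $x_*+\zeta c_*^1$, $x_*+a_*$, and $x_*$. Since $\mathsf Y(x_*+a_*)=a_*$, every channel is at an equilibrium.

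Moreover, $\|c_*\|\le2R\sum_{i=0}^mL_i$. We have $n=O(h)$, and the entries of $\Gamma$ are $O(h)$. Hence Assumption 4.2 holds with $\chi=O(h^2)$.

Third, we construct the output. After round $N$, put
$$
\bar x=s_N-(h+1)g_N,\qquad\bar a=\sum_{j\in\mathcal I}c_N^j.
$$
One more backward step gives $u=(I+\mathsf A)^{-1}(\bar x+\bar a)$ and $a=\mathsf Y(\bar x+\bar a)\in\mathsf Au$. Write $\approx$ for equality up to an error of norm $\lesssim\sqrt{W_N}$. By (4.6), $z_N\approx0$ and
$$
y_N^1\approx\bar x+\zeta c_N^1,\qquad y_N^j\approx\bar x+\bar a\ \ (j\in\mathcal I),\qquad y_N^j\approx\bar x\ \ \text{otherwise}.
$$
The static maps are $1$-Lipschitz, and $n\le\chi$. Summing over $\mathcal I$ gives $\bar a\approx a$, so $u=\bar x+\bar a-a\approx\bar x$. In the same way, the outputs of the copies of $\mathsf B_i/n_i$ have sum $\approx\mathsf B_iu$. By (4.1), $v_N\approx\bar x$. Since $L_0\le\chi$, we get $c_N^1\approx\nabla\psi(v_N)\approx\mathsf B_0u$. Hence, for an absolute constant $\alpha'>0$,
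$$
\|a+\mathsf Bu\|\le\|g_N\|+\chi^{\alpha'}\sqrt{W_N}.
$$
Apply Proposition 4.4 with $\delta=\chi^{-\alpha'}/T$ and $M=\lceil(T+2)/h\rceil$. By Proposition 2.2,
$$
\|r\|_{\mathcal M^\dagger}=\|a+\mathsf Bu\|\le\frac{(1+2/T)R}{T+2}=\frac RT.
$$

Finally, we count the calls. There are $N+1=T/h+O(h^4\log T)$ rounds. Each round makes $h+1$ backward steps, at most $L_i(h+1)+1$ evaluations of $\mathcal F_i$, and one evaluation of $\mathcal F_0$. The normalization at $w^0$ and the output add at most two calls to each oracle. Since $h=\Theta(T^{1/6})$, the stated counts follow. ∎

## 5 Consequences for Indefinite Proximal Terms and Finite Sums

Theorem 3.1 matches the bound for exact solves with the same $\mathcal M$, and this $\mathcal M$ contains the majorants. Theorem 4.5 removes that dependence asymptotically, because the proximal terms may now cancel almost all of $\widehat\Sigma_f$ and $\widehat\Sigma_g$.

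For (1.1), fix $\mathcal S_0,\mathcal T_0\succeq0$ with $\mathcal S_0+\sigma A^*A\succ0$ and $\mathcal T_0+\sigma B^*B\succ0$. For $\eta\ge0$, let $\mathcal M_\eta$ be the preconditioner for
$$
\mathcal S=\mathcal S_0-(1-\eta)\widehat\Sigma_f,\qquad\mathcal T=\mathcal T_0-(1-\eta)\widehat\Sigma_g.
$$
Fully reflected Halpern ADMM with exact nonlinear subproblems and proximal terms $\mathcal S_0,\mathcal T_0$ has the KKT bound $\|\mathcal M_0\|^{1/2}\|w^0-w^*\|_{\mathcal M_0}/k$. This is Theorem 3.1 with $f,g$ absorbed into $p,q$.

**Corollary 5.1.** *Let $w^*$ be a KKT point of (1.1). For each large $k$, there is a method with at most $k$ majorized sweeps and $o(k)$ evaluations of $\nabla f$ and $\nabla g$ whose output satisfies*
$$
\operatorname{dist}(0,\mathcal R(u))\le\frac{\|\mathcal M_0\|^{1/2}\|w^0-w^*\|_{\mathcal M_0}+o(1)}k.
$$

*Proof.* For $\eta>0$, (2.2) allows us to apply Theorem 4.5 with $m=0$ and $\beta_0=1/(2\eta)$. Let $C(\eta)$ bound its implied constants. Choose $\eta_k\to0$ so slowly that $C(\eta_k)\le k^{1/12}$ for large $k$, and take $T=k-k^{11/12}\log k$. The method then uses at most $k$ sweeps and at most $k^{11/12}$ gradient evaluations. The bound follows from $T/k\to1$ and $\mathcal M_{\eta_k}\to\mathcal M_0$. ∎

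Separation also helps when there is no backward operator. Let $F=\frac1m\sum_{i=1}^mF_i$, where each $F_i$ is $1/L$-cocoercive. Suppose that $F$ has a zero $x_*$ at distance $R$ from the initial point $0$. Halpern's iteration uses $O(m\kappa)$ component evaluations to reach $\|F(x)\|\le LR/\kappa$. For fixed $m$, Theorem 4.5 needs only $(1+o(1))\kappa$ in total, which is the cost of a single operator. The next bound is uniform in $m$.

**Corollary 5.2.** *For all $m\ge1$ and $\kappa\ge2$, a deterministic algorithm finds $x$ with $\|F(x)\|\le LR/\kappa$ using $O(\kappa+m\kappa^{2/3}\log\kappa)$ component evaluations. The implied constant is absolute.*

*Proof.* Replace $F_i$ by $F_i-F_i(0)+F(0)$. This preserves $F$ and ensures $\|F_i(x_*)\|\le2LR$. Split the components into $n=\min\{m,\lceil\kappa^{1/3}\rceil\}$ groups of size at most $d=\lceil m/n\rceil\le2m/n$. Let $\mathsf C_j$ be $3/(4dL)$ times the sum over group $j$. Each $\mathsf C_j$ is $4/3$-cocoercive.

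Use these static channels with $h=1$, $\nu=1/3$, and $H=\mathbf 1\mathbf 1^\top$. Then $\langle c,\Gamma c\rangle=\|c\|^2$ and $\|\Gamma\|\le n$. The equilibrium $c_*^j=\mathsf C_j(x_*)$ has $\|c_*\|\le\frac32\sqrt nR$. Hence Assumption 4.2 holds with $\chi=3n$.

By (4.6), $\|y_N^j-x_N\|\lesssim\sqrt{W_N}$ for all $j$. Apply Proposition 4.4 with $\delta=\chi^{-\alpha}$ for a sufficiently large absolute $\alpha$. This gives $\|\sum_j\mathsf C_j(x_N)\|\le2R/M$, with $K=O(n^2\log(2n))$. Therefore $\|F(x_N)\|\le16LR/(3nM)$, and $M=\lceil6\kappa/n\rceil$ suffices. The total cost is $O(m\kappa/n+mn^2\log(2n))$, which is within the stated bound. ∎

Randomized variance reduction also improves on $m\kappa$, under weaker assumptions [19, 20]. The point of Corollary 5.2 is that no randomness is needed. This contrasts with smooth convex minimization, where deterministic incremental methods cannot beat the accelerated full-gradient method by more than a constant factor [21].

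## 6 Conclusion

With positive semidefinite proximal terms, majorization costs no additional subproblem solves: two gradient evaluations per sweep recover the exact bound $R/k$. For arbitrary constants and any number of forward operators, each oracle needs to be called, to leading order, only as often as it would be alone.

The lower bounds concern the operator model, in which a sweep is a black box. They do not exclude better constants for methods that exploit its two subproblems separately. Algorithm 4.1 requires the target accuracy in advance and has a large overhead, so it should be read as a complexity result. We do not claim that the exponents $5/6$ and $2/3$ are optimal, and neither algorithm has been tested numerically.
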